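# ON THE POINTS OF UPPER SEMICONTINUITY OF THE SOLUTION MAP IN QUADRATIC AND POLYNOMIAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of global solutions of the problem

$$\text{Minimize } f(x)\quad\text{subject to } Ax\ge b,\ x\ge 0$$

as a function of $(f,A,b)$, where $f$ ranges over all polynomials of degree at most $d$, and $d\ge2$. We give necessary and sufficient conditions, in terms of the unperturbed data, for this map to be upper semicontinuous at a given point. No convexity, regularity, boundedness or solvability is assumed. Upper semicontinuity in the sense of Berge and in the sense of Hausdorff turn out to coincide. For $d=2$ both are equivalent to upper Lipschitz continuity.

## 1. Introduction

Fix integers $m,n\ge1$ and $d\ge2$. Let $f$ be a real polynomial in $n$ variables of degree at most $d$, let $A\in\mathbf R^{m\times n}$, and let $b\in\mathbf R^m$. With $\omega=(f,A,b)$ we associate the problem

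$$\text{Minimize } f(x)\quad\text{over}\quad \Delta(A,b)=\{x\in\mathbf R^n: Ax\ge b,\ x\ge0\},$$

and we write $\mathrm{sol}(\omega)$ for its set of global solutions. All coefficients of $f$, $A$ and $b$ may be perturbed, while the constraints $x\ge0$ stay fixed. For $d=2$ and $f(x)=c^Tx+\frac12x^TDx$ this is the general quadratic program.

In the quadratic case, Tam [12] characterized the points where $\mathrm{sol}(\cdot)$ is lower semicontinuous. That property forces the solution to be unique. For upper semicontinuity, [12] gives two sufficient conditions, one of them due to Nhan, and examples showing that the hypotheses of Nhan's theorem are not necessary. For a solvable problem, both conditions require Slater's condition and positivity of $x^TDx$ on the nonzero recession directions of $\Delta(A,b)$. See [8] for an account of this theory and [10] for linear programs.

Later work gives sufficient conditions for stability in wider classes. Tam and Nghi [13] allow convex quadratic constraints, and Hieu [3] treats polynomial objectives over a fixed set. Klatte [6, 7] proves upper Lipschitz continuity when the matrices are fixed. Camacho [2] expresses the upper Lipschitz modulus through calmness moduli, for maps that are already known to be closed and locally bounded. To our knowledge, a characterization of upper semicontinuity under perturbation of all the data has been missing even for $d=2$.

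This paper gives such a characterization for every $d\ge2$. Section 2 treats bounded and empty solution sets. Suppose the solution set is nonempty and bounded. Under Slater's condition, upper semicontinuity is decided by a sign condition on multipliers at infinity. Without Slater's condition, it holds exactly when the constraint set is bounded and *every feasible point with more than $n$ active constraints is optimal*. Section 3 treats unbounded solution sets. Section 4 shows that upper semicontinuity implies a Hölder estimate, and a Lipschitz estimate when $d=2$.

We write $p$ and $q$ for the homogeneous parts of $f$ of degrees $d$ and $d-1$; either may be zero. The symbols $\mathbf 1$, $e_j$ and $A_i$ denote a vector of ones, a unit vector and a row of $A$. Norms are Euclidean and $B$ is the closed unit ball. Put

$$\ell(x)=\mathbf 1^Tx,\qquad U=\{u\ge0:\ell(u)=1\},\qquad \mathbf R^J=\{x:\operatorname{supp}x\subset J\},\qquad U_J=U\cap\mathbf R^J .$$

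A polynomial of degree at most $d$ agrees on $U$ with exactly one form of degree $d$. We therefore describe perturbations of $p$ by their values on $U$. For instance, $p+\varepsilon\|y-u\|^2$ stands for $p(y)+\varepsilon\ell(y)^{d-2}\|y-\ell(y)u\|^2$.

Two classical facts are used throughout. By *Ville's theorem*, for any matrix $G$ exactly one of the systems $\{Gz>0,\ z\ge0\}$ and $\{G^T\lambda\le0,\ \lambda\ge0,\ \lambda\ne0\}$ is solvable. By *Hoffman's lemma* [4], the distance from a point to the solution set of a fixed consistent linear system is at most a constant times the largest violation of the system at that point.

## 2. Bounded and empty solution sets

**Definition 2.1.** The map $\mathrm{sol}(\cdot)$ is *upper semicontinuous* (usc) at $\omega$ if each open set containing $\mathrm{sol}(\omega)$ contains $\mathrm{sol}(\omega')$ for all $\omega'$ near $\omega$. It is *Hausdorff usc* at $\omega$ if, for each $\varepsilon>0$, we have $\mathrm{sol}(\omega')\subset\mathrm{sol}(\omega)+\varepsilon B$ for all $\omega'$ near $\omega$.

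The first property implies the second. They coincide when $\mathrm{sol}(\omega)$ is bounded or empty.

**Definition 2.2.** The pair $(A,b)$ is *regular* if $Ax>b$ for some $x\ge0$. We denote by $\Delta^*(A,b)$ the set of points of $\Delta(A,b)$ at which at least $n+1$ of the $m+n$ constraints are active. For a matrix $G$ with $N$ columns, put

$$R(G)=\{z\in\mathbf R^N: Gz\ge0,\ z\ge0,\ \mathbf 1^Tz=1\}.$$

Let $R^*(G)$ be the set of points of $R(G)$ at which at least $N$ of the inequalities $Gz\ge0$, $z\ge0$ are active.

**Definition 2.3.** For $u\in U$, let $\Lambda(u)$ be the set of nonzero pairs $(\lambda_0,\lambda)\in\mathbf R_+\times\mathbf R^m_+$ such that

$$A^T\lambda\le\lambda_0\nabla p(u).\tag{2.1}$$

A point $u\in R(A)$ is a *critical direction* if $p(u)=0$ and

$$\lambda_0q(u)+b^T\lambda\le0\quad\text{for some }(\lambda_0,\lambda)\in\Lambda(u).\tag{2.2}$$

The set of critical directions is denoted by $E(\omega)$.

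**Theorem 2.1.** *Let $\mathrm{sol}(\omega)$ be nonempty and bounded. Then $\mathrm{sol}(\cdot)$ is usc at $\omega$ if and only if one of the following holds:*

(a1) *$(A,b)$ is regular and $E(\omega)=\emptyset$;*

(a2) *$(A,b)$ is not regular, $\Delta(A,b)$ is bounded, and $\Delta^*(A,b)\subset\mathrm{sol}(\omega)$.*

**Theorem 2.2.** *Let $\mathrm{sol}(\omega)=\emptyset$. Then $\mathrm{sol}(\cdot)$ is usc at $\omega$ if and only if either $R(A)=\emptyset$ or both of the following hold:*

(b1) *$b^T\lambda>0$ for every nonzero $\lambda\ge0$ with $A^T\lambda\le0$;*

(b2) *$p$ is negative at some point of $R(A)$ if $(A,0)$ is regular, and at every point of $R^*(A)$ if $(A,0)$ is not regular.*

The proofs rest on five lemmas. We call $\{x_k\}$ a *perturbed sequence* for $\omega$ if $x_k\in\mathrm{sol}(\omega_k)$ for some $\omega_k=(f_k,A^k,b^k)\to\omega$. It *escapes along* $u$ if $\ell(x_k)\to\infty$ and $x_k/\ell(x_k)\to u$. Let $X(\omega)$ be the set of all such $u$. By a diagonal argument, the set $\{(\omega,u):u\in X(\omega)\}$ is closed.

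**Lemma 2.1.**

(i) *If $\Delta(A,b)\neq\emptyset$ and $p>0$ on $R(A)$, then $\mathrm{sol}(\omega)\ne\emptyset$. If $\mathrm{sol}(\omega)\neq\emptyset$, then $p\ge0$ on $R(A)$.*

(ii) *If $(A,b)$ is regular and $\{x_k\}$ is a perturbed sequence, then $f_k(x_k)$ is bounded above and all cluster points of $\{x_k\}$ lie in $\mathrm{sol}(\omega)$.*

*Proof.* (i) The limit directions of unbounded sequences in $\Delta(A,b)$ lie in $R(A)$. So $f$ is coercive on $\Delta(A,b)$ if $p>0$ on $R(A)$. If $p(u)<0$ for some $u\in R(A)$, then $f\to-\infty$ along every feasible ray with direction $u$.

(ii) If $x\ge0$ and $Ax>b$, then $f_k(x_k)\le f_k(x)$ for large $k$. Such points $x$ are dense in $\Delta(A,b)$. ∎

The next lemma describes how far an irregular system can collapse. It is related to the observation in [5] that, without strict feasibility, every basic feasible solution is degenerate.

**Lemma 2.2.** *Suppose that $R(G)\neq\emptyset$ and that no $z\ge0$ satisfies $Gz>0$.*

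(i) *If $G^k\to G$ and $R(G^k)\ne\emptyset$, then along a subsequence there are $z_k\in R(G^k)$ with $\operatorname{dist}(z_k,R^*(G))=O(\|G^k-G\|)$. In particular, $R^*(G)\ne\emptyset$.*

(ii) *For each $z\in R^*(G)$ there are matrices $G'$ arbitrarily close to $G$ with $R(G')=\{z\}$.*

*Proof.* By Ville's theorem, $G^T\lambda+\mu=0$ for some $\lambda,\mu\ge0$ with, say, $\lambda_1=1$. Every inequality having a positive coefficient in this relation is active on all of $R(G)$.

(i) Delete the first row of $G^k$, and maximize $G^k_1z$ over the resulting polytope. The maximum is nonnegative and is attained at a vertex $z_k$. Thus $z_k\in R(G^k)$, and $N-1$ inequalities other than the first are active at $z_k$. Along a subsequence these inequalities are the same and $z_k$ converges. The face of $R(G)$ on which they are active contains the limit, so it is nonempty. It lies in $R^*(G)$, because the first inequality is also active on it. Now apply Hoffman's lemma.

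(ii) Let $h_1=G_1,h_2,\dots,h_r$, with $r\ge N$, be the coefficient rows of the inequalities active at $z$. They lie in $z^\perp$, and $h_1=-\sum_{i\ge2}\gamma_ih_i$ with $\gamma_i\ge0$. Those coming from the sign constraints are linearly independent, and $r-1\ge\dim z^\perp$. Hence arbitrarily small changes, within $z^\perp$, of those $h_i$ ($i\ge2$) that are rows of $G$ give a system $h_2',\dots,h_r'$ spanning $z^\perp$. Replace $h_1$ by

$$h_1'=-\sum_{i\ge2}(\gamma_i+\varepsilon)h_i',\qquad\varepsilon>0,$$

and call the new matrix $G'$. Then $z\in R(G')$. Any $y\in R(G')$ satisfies $h_i'y=0$ for all $i$, so $y=z$. ∎

We apply this lemma both to $A$ and to $G=(A,-b)$. In the latter case $x\mapsto(x,1)/(1+\ell(x))$ identifies $\Delta(A,b)$ with the part of $R(G)$ where the last coordinate is positive. The rest of $R(G)$ is $R(A)\times\{0\}$.

The normalization in the next proof is that of [12, Theorem 2.2]. The additional information is the inequality (2.2).

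**Lemma 2.3.** *Let a perturbed sequence $\{x_k\}$ with constant support $J$ escape along $u$.*

(i) *We have $u\in R(A)$, and for some $(\lambda_0,\lambda)\in\Lambda(u)$ equality holds in the components $j\in J$ of (2.1).*

(ii) *If $\mathrm{sol}(\omega)\ne\emptyset$ and $f_k(x_k)$ is bounded above, then $u\in E(\omega)$.*

*Proof.* Clearly $u\in R(A)$. Put $t_k=\ell(x_k)$. The constraints are linear, so there are $\lambda_k,\mu_k\ge0$ with

$$\nabla f_k(x_k)=(A^k)^T\lambda_k+\mu_k,\qquad \lambda_k^T(A^kx_k-b^k)=0,\qquad\mu_k^Tx_k=0.$$

Put $\nu_k=t_k^{d-1}+\|\lambda_k\|$, and let $(\lambda_0,\lambda)$ be a cluster point of $(t_k^{d-1},\lambda_k)/\nu_k$. Dividing the first equation by $\nu_k$ gives (i).

In case (ii) we have $p(u)=\lim f_k(x_k)/t_k^d\le0$, so $p(u)=0$ by Lemma 2.1. Euler's identity gives

$$(b^k)^T\lambda_k=x_k^T\nabla f_k(x_k)=d\,f_k(x_k)-q_k(x_k)+O(t_k^{d-2}).$$

Dividing by $\nu_k$ and passing to the limit yields (2.2). ∎

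**Lemma 2.4.** *Let $p\ge0$ on $R(A)$, $u\in R(A)$, $p(u)=0$ and $(1,\lambda)\in\Lambda(u)$. Suppose that $s_k\downarrow0$, $y_k\in U$, $y_k\to u$, and $Ay_k\ge s_ka$ for a fixed $a\in\mathbf R^m$. Then*

$$\liminf p(y_k)/s_k\ge a^T\lambda.$$

*Proof.* Put $g=\nabla p(u)$ and $\gamma_k=g^Ty_k$. Then $g^Tu=0$, so $\gamma_k\to0$. By (2.1), $\gamma_k\ge\lambda^TAy_k\ge s_ka^T\lambda$. Hoffman's lemma gives $y_k'\in R(A)$ with $g^Ty_k'=0$ and $\|y_k-y_k'\|=O(s_k+|\gamma_k|)$. Both sequences tend to $u$ and $p(y_k')\ge0$. By the mean value theorem,

$$p(y_k)\ge\gamma_k-\varepsilon_k(s_k+|\gamma_k|),\qquad 0\le\varepsilon_k\to0.$$

The function $\tau\mapsto\tau-\varepsilon_k(1+|\tau|)$ is increasing for large $k$, and the claim follows. ∎

**Lemma 2.5.** *If $p\ge0$ on $R(A)$, then $E(\omega)\subset X(\omega)$.*

*Proof.* Let $u\in E(\omega)$, with a multiplier $(\lambda_0,\lambda)$ as in (2.2), scaled so that $\lambda_0\in\{0,1\}$. Since $X(\cdot)$ has a closed graph, we may replace $p,q,b$ by

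$$p+\varepsilon\|y-u\|^2,\qquad q-\varepsilon\ell^{d-1},\qquad b-\varepsilon\mathbf 1.$$

This does not change $\nabla p(u)$. So we may assume that $u$ is the only zero of $p$ on $R(A)$ and that (2.2) is strict.

Choose $\theta<-q(u)$, with $\theta>b^T\lambda$ if $\lambda_0=1$. For $s>0$ put

$$f_s=f+s\theta\ell^d,\qquad A^s=A+s\,b\mathbf 1^T.$$

Then $u/s\in\Delta(A^s,b)$, and

$$f_s(u/s)=s^{1-d}\big(q(u)+\theta+O(s)\big)\to-\infty\quad(s\downarrow0).\tag{2.3}$$

We claim that $p+s\theta>0$ on $R(A^s)$ for small $s$. If $\lambda_0=0$, then $(A^s)^T\lambda<0$, so $R(A^s)$ is empty. Let $\lambda_0=1$, and suppose that $p(y_k)\le-s_k\theta$ with $y_k\in R(A^{s_k})$ and $s_k\downarrow0$. Then $y_k\to u$ and $Ay_k\ge-s_kb$. Lemma 2.4 gives $-\theta\ge-b^T\lambda$, contrary to the choice of $\theta$.

By Lemma 2.1 there exist $x_s\in\mathrm{sol}(f_s,A^s,b)$. By (2.3), $f_s(x_s)\to-\infty$, so $\ell(x_s)\to\infty$. Every limit direction $y$ of $x_s$ satisfies $y\in R(A)$ and $p(y)\le0$, and therefore equals $u$. ∎

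**Proof of Theorem 2.1.** Let $(A,b)$ be regular. By Lemma 2.1(ii) and compactness of $\mathrm{sol}(\omega)$, the map is usc at $\omega$ exactly when $X(\omega)=\emptyset$. Lemmas 2.1, 2.3 and 2.5 give $X(\omega)=E(\omega)$. This settles the regular case.

Let $(A,b)$ be irregular, and put $G=(A,-b)$. Suppose (a2) holds. Then $R(A)=\emptyset$, so every perturbed sequence is bounded. Let $v$ be the optimal value. By Lemma 2.2(i), along a subsequence there are points of $\Delta(A^k,b^k)$ within $O(\|\omega_k-\omega\|)$ of $\Delta^*(A,b)\subset\mathrm{sol}(\omega)$. Along that subsequence,

$$f_k(x_k)\le v+O(\|\omega_k-\omega\|).\tag{2.4}$$

This applies to any convergent perturbed sequence and shows that its limit is optimal. Hence the map is usc.

Conversely, let the map be usc. For $x\in\Delta^*(A,b)$, Lemma 2.2(ii) gives data arbitrarily close to $(A,b)$ with constraint set $\{x\}$. Hence $x\in\mathrm{sol}(\omega)$.

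Suppose $\Delta(A,b)$ is unbounded. Then $R(A)\neq\emptyset$, and $(A,0)$ is irregular, so there exists $u\in R^*(A)$. We have $p(u)\ge0$ and $(u,0)\in R^*(G)$. Choose $G'$ close to $G$ with $R(G')=\{(u,0)\}$, and put $(A'',-b'')=G'+\delta\mathbf 1\mathbf 1^T$ with $\delta>0$. The polytope $R(G'+\delta\mathbf 1\mathbf 1^T)$ contains points with positive last coordinate, and it shrinks to $(u,0)$ as $\delta\downarrow0$. So $\Delta(A'',b'')$ is nonempty, and its distance from the origin tends to infinity. For fixed $\varepsilon>0$ and small $\delta$, the problem $(f+\varepsilon\ell^d,A'',b'')$ is solvable by Lemma 2.1. This contradicts upper semicontinuity. ∎

**Proof of Theorem 2.2.** Here upper semicontinuity means that all problems near $\omega$ are unsolvable. If $R(A)=\emptyset$, then $\Delta(A,b)$ is compact, hence empty. Then $R(G)=\emptyset$ for $G=(A,-b)$, and this persists under perturbation. Assume from now on that $R(A)\ne\emptyset$.

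Suppose (b1) fails for some $\lambda$. Take $u\in R(A)$, and put $b'=b-\varepsilon\mathbf 1$ and $A'=A+sb'\mathbf 1^T$ with small $\varepsilon,s>0$. Then $u/s\in\Delta(A',b')$ and $A'^T\lambda<0$. Thus $\Delta(A',b')$ is nonempty and compact, and $(f,A',b')$ is solvable.

Suppose (b2) fails. If $(A,0)$ is regular, then $\Delta(A,b)\ne\emptyset$ and $p\ge0$ on $R(A)$, so $(f+\varepsilon\ell^d,A,b)$ is solvable. Otherwise $p(u)\ge0$ for some $u\in R^*(A)$. Choose $A'$ close to $A$ with $R(A')=\{u\}$, and put $A''=A'+\delta\mathbf 1\mathbf 1^T$. Since $A''u>0$, the set $\Delta(A'',b)$ is nonempty. For fixed $\varepsilon>0$ and small $\delta>0$ we have $p+\varepsilon>0$ on $R(A'')$. So $(f+\varepsilon\ell^d,A'',b)$ is solvable.

Finally, let (b1) and (b2) hold, and suppose that solvable problems $\omega_k$ converge to $\omega$. Then $p_k\ge0$ on $R(A^k)$. If $(A,0)$ is regular, there is $u\in U$ with $Au>0$ and $p(u)<0$, which is a contradiction for large $k$.

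Let $(A,0)$ be irregular. By compactness, (b1) holds for $(A^k,b^k)$ when $k$ is large. Since $\Delta(A^k,b^k)\neq\emptyset$, any $\lambda\ge0$ with $(A^k)^T\lambda\le0$ satisfies $(b^k)^T\lambda\le0$, and so vanishes. By Ville's theorem, $R(A^k)\ne\emptyset$. Lemma 2.2(i) now yields a point of $R^*(A)$ where $p\ge0$, contrary to (b2). ∎

**Corollary 2.1.** *Let $d=2$ and $f(x)=c^Tx+\frac12x^TDx$ with $D$ symmetric. Assume that $(A,b)$ is regular and that $\mathrm{sol}(\omega)$ is nonempty and bounded. Then $\mathrm{sol}(\cdot)$ is usc at $\omega$ if and only if either $u^TDu>0$ on $R(A)$, or $(A,0)$ is regular and the system*

$$u\in R(A),\quad u^TDu=0,\quad\lambda\ge0,\quad A^T\lambda\le Du,\quad c^Tu+b^T\lambda\le0$$

*has no solution.*

*Proof.* Multipliers with $\lambda_0=0$ exist exactly when $(A,0)$ is irregular. They satisfy (2.2), because $\Delta(A,b)\ne\emptyset$. Apply Theorem 2.1. ∎

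**Example 2.1.** Let $n=d=2$ and $f=x_1x_2+\gamma x_1+x_2$ with $\gamma>-1$, and take the single row $x_2\ge1$. The system is regular and $(0,1)$ is the only solution. Neither sufficient condition of [12] applies. The direction $e_2$ is never critical, and $e_1$ is critical exactly when $\gamma\le0$. Thus the map is usc if and only if $\gamma>0$.

**Example 2.2.** Let $n=d=2$ and $f=x_1x_2$, with the rows $x_1+x_2\ge1$ and $-x_1-x_2\ge-1$. Then $\Delta^*(A,b)=\{e_1,e_2\}=\mathrm{sol}(\omega)$. So the map is usc, although the system is irregular and $f$ is not constant on the constraint set. If one row is listed twice, then $\Delta^*(A,b)=\Delta(A,b)$ and upper semicontinuity is lost.

## 3. Unbounded solution sets

In this section $\mathrm{sol}(\omega)$ is unbounded, and $v$ is the optimal value. By a *complex* we mean a family of nonempty subsets of $\{1,\dots,n\}$ that contains the nonempty subsets of each of its members.

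**Definition 3.1.** Let $\mathcal K$ be the complex of those $J$ for which every nonnegative $x\in\mathbf R^J$ with $\ell(x)$ sufficiently large belongs to $\mathrm{sol}(\omega)$.

Equivalently, $J\in\mathcal K$ if $f=v$ on $\mathbf R^J$ and

$$A_{ij}>0\quad\text{or}\quad A_{ij}=0\ge b_i\qquad\text{for all }i\text{ and all }j\in J.\tag{3.1}$$

**Definition 3.2.** Let $\mathcal L$ be a complex, and let $u\in U$ have support $S\in\mathcal L$. Put

$$N(u)=\{j:S\cup\{j\}\in\mathcal L\},\qquad I(u)=\{i:A_iu=0\}.$$

A *gap* at $u$ is a minimal set $T\subset N(u)$ with $S\cup T\notin\mathcal L$. It is disjoint from $S$ and has at least two elements. We call $\mathcal L$ *rigid* for $\omega$ if the following hold for every $u\in U$ with support in $\mathcal L$:

(r1) if $j\notin N(u)$, then $\partial_jp(u)>0$, and $A_{ij}<0$ for every row $A_i$ that vanishes on $N(u)$;

(r2) every gap at $u$ is a pair $\{j,l\}$ such that $\partial_j\partial_lp(u)>0$ and either $I(u)=\emptyset$, or $I(u)=\{i\}$ with $A_{ij}>0$ and $A_{il}>0$.

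**Theorem 3.1.** *Let $\mathrm{sol}(\omega)$ be unbounded. The following are equivalent:*

(a) *$\mathrm{sol}(\cdot)$ is usc at $\omega$;*

(b) *$\mathrm{sol}(\cdot)$ is Hausdorff usc at $\omega$;*

(c) *$\mathcal K$ is rigid for $\omega$, and $\operatorname{supp}u\in\mathcal K$ for every $u\in E(\omega)$.*

*If they hold, then either $(A,b)$ is regular or $\mathrm{sol}(\omega)=\Delta(A,b)$.*

The first lemma shows that rigidity confines distant solutions to coordinate faces.

**Lemma 3.1.** *Let $\mathcal L$ be a rigid complex such that*

$$p=0\text{ on }\mathbf R^J\quad\text{and}\quad Ae_j\ge0\qquad\text{whenever }j\in J\in\mathcal L.\tag{3.2}$$

*If a perturbed sequence $\{x_k\}$ escapes along $u$ and $\operatorname{supp}u\in\mathcal L$, then $\operatorname{supp}x_k\in\mathcal L$ for large $k$.*

*Proof.* Otherwise we may assume that all $x_k$ have the same support $J\notin\mathcal L$. It contains $\operatorname{supp}u$. Take $(\lambda_0,\lambda)$ from Lemma 2.3(i).

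For $j\in N(u)$ we have $\partial_jp(u)=0$ and $Ae_j\ge0$. By (2.1), $\lambda$ is therefore supported on rows that vanish on $N(u)$. By (r1), inequality (2.1) is strict in every component outside $N(u)$. Hence $J\subset N(u)$, and $J$ contains a gap $\{j,l\}$.

For large $k$, all rows active at $x_k$ belong to $I(u)$. Put $w_k=e_j-e_l$ if $I(u)=\emptyset$, and $w_k=A^k_{il}e_j-A^k_{ij}e_l$ if $I(u)=\{i\}$. Both $w_k$ and $-w_k$ are feasible directions at $x_k$, so $w_k^T\nabla^2f_k(x_k)w_k\ge0$. Dividing by $\ell(x_k)^{d-2}$, we obtain

$$w^T\nabla^2p(u)w\ge0,\qquad w=\lim w_k.$$

But (3.2) gives $\partial_j^2p(u)=\partial_l^2p(u)=0$. The left side thus equals $2w_jw_l\,\partial_j\partial_lp(u)$, which is negative by (r2). ∎

In the next four lemmas we assume (b). Let $C\subset U$ be the nonempty compact set of limit directions of unbounded sequences in $\mathrm{sol}(\omega)$. Then $C\subset R(A)$ and $p=0$ on $C$. By (b), there is an open neighborhood $V$ of $\omega$ on which $\mathrm{sol}(\omega')\subset\mathrm{sol}(\omega)+B$. Consequently

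$$X(\omega')\subset C\qquad\text{for all }\omega'\in V.\tag{3.3}$$

**Lemma 3.2.** *There is a complex $\mathcal L$ satisfying (3.2) such that $C=\bigcup_{J\in\mathcal L}U_J$.*

*Proof.* Let $\Theta$ be a positive diagonal matrix close to the identity. The problem $(f\circ\Theta^{-1},A\Theta^{-1},b)$ lies in $V$ and has solution set $\Theta\,\mathrm{sol}(\omega)$. By (3.3), $C$ is invariant under $u\mapsto\Theta u/\ell(\Theta u)$. By iteration, it is invariant for every positive diagonal $\Theta$. Being closed, $C$ contains $U_{\operatorname{supp}u}$ whenever it contains $u$. Take $\mathcal L=\{\operatorname{supp}u:u\in C\}$. ∎

**Lemma 3.3.** *Let $u\in C$, and let $(p',A',y)$ be sufficiently close to $(p,A,u)$, where $p'$ is a form of degree $d$. If $y$ minimizes $p'$ on $R(A')$, then $y\in C$.*

*Proof.* We first show that

$$\lambda_0q(u)+b^T\lambda\le0\qquad\text{for all }(\lambda_0,\lambda)\in\Lambda(u).\tag{3.4}$$

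For $\lambda_0=0$ this follows from $\Delta(A,b)\ne\emptyset$. For $\lambda_0=1$, take $x_k\in\mathrm{sol}(\omega)$ with $s_k=1/\ell(x_k)\downarrow0$ and $s_kx_k\to u$. From $f(x_k)=v$ we get $p(s_kx_k)/s_k\to-q(u)$. Lemma 2.4 with $a=b$ gives (3.4).

Now let $(p_k,A^k,y_k)\to(p,A,u)$, where $y_k$ minimizes $p_k$ on $R(A^k)$. Subtracting $p_k(y_k)\ell^d$, which tends to zero, we may assume that $p_k(y_k)=0$. Fix $\delta>0$ so small that

$$\omega_k'=(f-p+p_k-\delta\ell^{d-1},\ A^k,\ b-\delta\mathbf 1)\in V\quad\text{for large }k.$$

The point $y_k$ minimizes $p_k$ on the cone $\Delta(A^k,0)$. It therefore has a multiplier $(\lambda_0^k,\lambda^k)\ge0$ with $(A^k)^T\lambda^k\le\lambda_0^k\nabla p_k(y_k)$, which we scale so that its components sum to one. Cluster points of these multipliers lie in $\Lambda(u)$. By (3.4), for large $k$,

$$\lambda_0^k\big(q(y_k)-\delta\big)+(b-\delta\mathbf 1)^T\lambda^k=\lambda_0^kq(y_k)+b^T\lambda^k-\delta<0.$$

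Thus $y_k\in E(\omega_k')$. Lemma 2.5 and (3.3) give $y_k\in C$. ∎

**Lemma 3.4.** *The complex $\mathcal L$ is rigid.*

*Proof.* Fix $u\in C$, and put $S=\operatorname{supp}u$ and $N=N(u)$. Points of $C$ near $u$ lie in $U_N$. By (3.2), $U_N\subset R(A)$, so $p\ge0$ on $U_N$.

For each possible failure of rigidity we construct data $(p_\sigma,A^\sigma)$ and points $u_\sigma\in R(A^\sigma)$, with $u_\sigma\to u$ as $\sigma\downarrow0$. The data will converge to a pair within $O(\eta)$ of $(p,A)$ for which $u$ is the unique minimizer. Here $\eta>0$ is small and fixed. Minimizers $y_\sigma$ of $p_\sigma$ on $R(A^\sigma)$ then tend to $u$, and Lemma 3.3 gives

$$y_\sigma\in C\quad\text{for small }\sigma.\tag{3.5}$$

In each case this will be a contradiction.

*Condition* (r1). Let $j\notin N$. Put $u_\sigma=(1-\sigma)u+\sigma e_j$ and $A^\sigma=A+K\sigma\mathbf 1\mathbf 1^T$, where $K$ bounds the absolute values of the entries of $A$. Then $u_\sigma\in R(A^\sigma)$.

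If $\partial_jp(u)\le0$, take $p_\sigma=p+\eta\|y-u\|^2-\sqrt\sigma\,y_j$. Then $p_\sigma(u_\sigma)\le O(\sigma^2)-\sigma^{3/2}<0$, while $p_\sigma\ge0$ on $U_N$. So $y_\sigma\notin U_N$, contrary to (3.5).

If $A_i$ vanishes on $N$ and $A_{ij}\ge0$, take $p_\sigma=p+\eta\|y-u\|^2$, and replace the $i$-th row of $A^\sigma$ by $A_i+\sigma e_j^T-\sigma^2\mathbf 1^T$. This row is nonnegative at $u_\sigma$ and negative on $U_N$. Again $y_\sigma\notin U_N$.

*Condition* (r2). Let $T$ be a gap at $u$. Put $J=S\cup T$ and

$$u_\sigma=(1-|T|\sigma)u+\sigma\sum_{j\in T}e_j\in U_J\subset R(A).$$

For each $j\in T$, the form $p$ vanishes on $\mathbf R^{J\setminus\{j\}}$. Hence $p(y)=h(y)\prod_{j\in T}y_j$ on $\mathbf R^J$, where $h$ is a polynomial that is nonnegative on $U_J$.

If $|T|\ge3$ or $h(u)=0$, then $p(u_\sigma)=O(\sigma^3)$. Take $A^\sigma=A$ and $p_\sigma=p+\eta\|y-u_\sigma\|^2$. Since $p\ge0$ on $R(A)$, we get $\|y_\sigma-u_\sigma\|=O(\sigma^{3/2})$. So $\operatorname{supp}y_\sigma\supset J$, contrary to (3.5). Therefore $T=\{j,l\}$ and $\partial_j\partial_lp(u)=h(u)>0$.

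Suppose the condition on $I(u)$ fails. Then either $I(u)$ contains a two-element set $I'$, or $I'=I(u)=\{i\}$ and, after interchanging $j$ and $l$ if necessary, $A_{il}=0$. By (3.2), the rows in $I'$ vanish on $S$. Decrease their entries in columns $j,l$ by at most $\eta$ to obtain a matrix $\hat A\le A$ such that

$$(1,0)\in\operatorname{span}\{(\hat A_{ij},\hat A_{il}):i\in I'\}.\tag{3.6}$$

In the first case we make the $2\times2$ block nonsingular. In the second we make $\hat A_{ij}\neq0$ and keep $\hat A_{il}=0$.

Put $A^\sigma_i=\hat A_i-(\hat A_iu_\sigma)\mathbf 1^T$ for $i\in I'$, and $A^\sigma_i=A_i$ otherwise. Then $u_\sigma\in R(A^\sigma)$. The function

$$L_\sigma(y)=\sum_{i\in I'}A^\sigma_iy+\sum_{r\notin J}y_r$$

vanishes at $u_\sigma$, and each of its terms is nonnegative on $R(A^\sigma)$. For $i\in I'$ and $y\in U$ we have $A_i^\sigma y=\hat A_i(y-u_\sigma)$. So (3.6) gives a constant $K_1>0$, independent of $\sigma$, with

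$$|y_j-\sigma|\le K_1L_\sigma(y)\qquad\text{on }R(A^\sigma).$$

Take

$$p_\sigma=p+\eta\|y-u\|^2+\eta L_\sigma-K_2\sigma y_l .$$

The limit problem has the unique minimizer $u$, because $R(\hat A)\subset R(A)$. Since $p(u_\sigma)=O(\sigma^2)$, we can fix $K_2$ so large that $p_\sigma(u_\sigma)<0$ for small $\sigma$.

By (3.5), the minimizer $y=y_\sigma$ satisfies $p(y)=0$ and $y_jy_l=0$. If $y_l=0$, then $p_\sigma(y)\ge0$. If $y_j=0$, then $p_\sigma(y)\ge\sigma(\eta/K_1-K_2y_l)$, which is positive because $y_l\to0$. Both cases contradict $p_\sigma(u_\sigma)<0$. ∎

**Lemma 3.5.** *We have $\mathcal L=\mathcal K$.*

*Proof.* Clearly $\mathcal K\subset\mathcal L$. Let $J$ be a maximal member of $\mathcal L$. Every $u\in U$ with support $J$ is the limit direction of an unbounded sequence in $\mathrm{sol}(\omega)$. By Lemmas 3.1 and 3.4, this sequence eventually has support $J$. If $f-v$ were not identically zero on $\mathbf R^J$, the leading form of its restriction would vanish at all these $u$, which is impossible. So $f=v$ on $\mathbf R^J$.

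It remains to check (3.1). Suppose that $j\in J$ and $A_{ij}=0<b_i$. By (3.2) and (r1), $\nabla p(e_j)\ge0$. Put

$$p'=p+\eta(1-y_j),\qquad A'=A+\delta\mathbf 1\mathbf 1^T,\qquad\omega'=(f-p+p',A',b),$$

with $\eta,\delta>0$. Then $p'(e_j)=\partial_jp'(e_j)=0$, and $\partial_lp'(e_j)\ge\eta$ for $l\ne j$. So $p'\ge0$ on a neighborhood of $e_j$ in $U$. Also $p'>0$ on $R(A)\setminus\{e_j\}$. Hence $p'\ge0$ on $R(A')$ if $\delta$ is small enough.

Since $q(e_j)=0$, the multiplier $(1,0)$ shows that $e_j\in E(\omega')$. By Lemma 2.5, some perturbed sequence $\{x_k\}$ for $\omega'$ escapes along $e_j$. Because $A'e_j>0$, the multiplier in Lemma 2.3(i) has $\lambda=0$. Therefore $\operatorname{supp}x_k=\{j\}$ for large $k$.

It follows that $A_ix_k=0$, so $x_k$ is at distance at least $b_i/\|A_i\|$ from $\Delta(A,b)$. Here $A_i\neq0$, because $\Delta(A,b)\ne\emptyset$. As $\eta$ and $\delta$ can be arbitrarily small, this contradicts (b). ∎

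**Proof of Theorem 3.1.** Clearly (a) implies (b). If (b) holds, then $E(\omega)\subset C$ by Lemma 2.5 and (3.3). Lemmas 3.2, 3.4 and 3.5 then give (c).

Assume (c). Lemma 2.3(ii), applied to an unbounded sequence in $\mathrm{sol}(\omega)$, shows that $E(\omega)\ne\emptyset$. Hence $\mathcal K$ has a maximal member $J$.

Suppose first that $(A,b)$ is irregular. By Ville's theorem, there is a nonzero $\lambda\ge0$ with $A^T\lambda\le0$ and $b^T\lambda\ge0$. By (3.1), each row with $\lambda_i>0$ vanishes on $J$ and has $b_i\le0$. Thus $b_i=0$ for these rows. By (r1), applied to a point $u$ with support $J$, such a row is negative in every column outside $J$. Therefore

$$\Delta(A,b)\subset\mathbf R^J\quad\text{and}\quad\mathrm{sol}(\omega)=\Delta(A,b).\tag{3.7}$$

This proves the last assertion of the theorem.

Now let $\Omega\supset\mathrm{sol}(\omega)$ be open, and suppose that some perturbed sequence $\{x_k\}$ stays outside $\Omega$. Any cluster point would lie in $\mathrm{sol}(\omega)$, by Lemma 2.1(ii) or (3.7), which is impossible. So we may assume that the sequence escapes along some $u$.

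In the regular case, $u\in E(\omega)$ by Lemmas 2.1 and 2.3. In the irregular case, $u\in R(A)\subset\mathbf R^J$ by (3.7). In both cases $\operatorname{supp}u\in\mathcal K$. Lemma 3.1 gives $\operatorname{supp}x_k\in\mathcal K$, and hence $x_k\in\mathrm{sol}(\omega)$, for large $k$. This contradiction proves (a). ∎

**Example 3.1.** Let $n=3$, $d=2$ and $f=x_2x_3$, with the single row $x_2+x_3\ge0$. The solution set is the union of two quadrants, and the maximal members of $\mathcal K$ are $\{1,2\}$ and $\{1,3\}$. The only gap is $\{2,3\}$, at $e_1$. Condition (c) holds, so the map is usc. If the row is listed twice, then (r2) fails and the map is not even Hausdorff usc.

## 4. Upper Lipschitz continuity

**Theorem 4.1.** *The map $\mathrm{sol}(\cdot)$ is usc at $\omega$ if and only if there are $K,\alpha>0$ such that*

$$\mathrm{sol}(\omega')\subset\mathrm{sol}(\omega)+K\|\omega'-\omega\|^\alpha B\qquad\text{for all }\omega'\text{ near }\omega.\tag{4.1}$$

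*If $d=2$, one can take $\alpha=1$.*

*Proof.* The inclusion (4.1) implies Hausdorff upper semicontinuity, and hence upper semicontinuity by Theorem 3.1 and the remark after Definition 2.1.

Conversely, let the map be usc. We may assume that $\mathrm{sol}(\omega)\ne\emptyset$. The function

$$\varphi(r)=\sup\{\operatorname{dist}(x,\mathrm{sol}(\omega)):x\in\mathrm{sol}(\omega'),\ \|\omega'-\omega\|\le r\}$$

is finite and semialgebraic for small $r$, and it tends to zero with $r$. Such a function is $O(r^\alpha)$ for some $\alpha>0$, by the Łojasiewicz inequality [1, Section 2.6]. This proves (4.1).

Let $d=2$ and $f(x)=c^Tx+Q(x)$, where $Q(x)=\frac12x^TDx$ with $D$ symmetric. Let $v$ be the optimal value. Suppose that some perturbed sequence satisfies

$$\operatorname{dist}(x_k,\mathrm{sol}(\omega))>k\varepsilon_k,\qquad\varepsilon_k=\|\omega_k-\omega\|.\tag{4.2}$$

The sequence has a cluster point in $\mathrm{sol}(\omega)$. Otherwise the complement of its closure would be an open set violating Definition 2.1. So we may assume that $x_k\to\bar x\in\mathrm{sol}(\omega)$. By Theorems 2.1 and 3.1, there are three cases.

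*Case 1: $\mathrm{sol}(\omega)=\Delta(A,b)$.* Hoffman's lemma contradicts (4.2).

*Case 2: $(A,b)$ is regular.* The Karush–Kuhn–Tucker (KKT) multipliers $\lambda_k$ of $x_k$ are then bounded. Hence $(x_k,\lambda_k)$ is a KKT pair of a problem with the unperturbed matrices $D,A$ and with $(c,b)$ changed by $O(\varepsilon_k)$.

Robinson [11] proved that a set-valued map whose graph is a finite union of convex polyhedra satisfies an inclusion of the form (4.1), with $\alpha=1$, at every point. Applied to the map from $(c,b)$ to the KKT pairs, this gives KKT points $x_k'$ of $\omega$ with $\|x_k-x_k'\|=O(\varepsilon_k)$.

The function $f$ takes only finitely many values on the KKT points (cf. [9]). Indeed, two KKT points $x,x'$ with the same active constraints satisfy $\nabla f(x)^T(x'-x)=\nabla f(x')^T(x'-x)=0$, so $f(x)=f(x')$. Since $f(x_k')\to v$, we get $x_k'\in\mathrm{sol}(\omega)$ for large $k$. This contradicts (4.2).

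*Case 3: condition* (a2) *holds.* As in the proof of Lemma 2.2, we may assume that row 1 is active on all of $\Delta(A,b)$, and that $A_1$ is a linear combination of the gradients of the other constraints with this property. In particular, every vertex of $\Delta(A,b)$ lies in $\Delta^*(A,b)$ and is optimal.

Let $\mathcal A$ consist of the constraints that are active at $x_k$ in the problem $\omega_k$, together with those active on all of $\Delta(A,b)$. Passing to a subsequence, we assume that $\mathcal A$ is constant and that (2.4) holds. Let $\Phi\ni\bar x$ be the face of $\Delta(A,b)$ on which $\mathcal A$ is active. By Hoffman's lemma, there are $\xi_k\in\Phi$ with $\|x_k-\xi_k\|=O(\varepsilon_k)$. By (2.4), $f(\xi_k)-v=O(\varepsilon_k)$. By (4.2), $f$ is not constant on $\Phi$.

A quadratic function that vanishes on all edges of a polytope of positive dimension vanishes on the polytope. This follows by induction, since a face of dimension at least two has at least three facets. Hence the relative interior of some edge of $\Phi$ contains a nonoptimal point. At that point at most $n-1$ constraints other than row 1 are active, and their gradients have rank $n-1$. Therefore the gradients of the constraints in $\mathcal A\setminus\{1\}$ are linearly independent.

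Let $z_a$ be the vertices of $\Phi$, and write $\xi_k=\sum_a\beta_az_a$ as a convex combination, where $\beta$ depends on $k$. Then

$$f(\xi_k)-v=\beta^TM\beta,\qquad M_{aa'}=-\tfrac12Q(z_a-z_{a'}).$$

The entries of $M$ are nonnegative, because $f\ge v$ at the midpoints of the segments $[z_a,z_{a'}]$.

Pass to a subsequence on which each ratio $\beta_a/\varepsilon_k$ is bounded or tends to infinity. There must be two vertices, say $z_1$ and $z_2$, with $M_{12}>0$ and $\beta_1/\varepsilon_k,\ \beta_2/\varepsilon_k\to\infty$. Otherwise, deleting the weights of order $O(\varepsilon_k)$ and renormalizing would give an optimal point within $O(\varepsilon_k)$ of $\xi_k$.

For $a=1,2$, put $w_a=z_a-\xi_k$ and

$$g_a=\nabla f(\xi_k)^Tw_a=2(M\beta)_a-2\beta^TM\beta .$$

We have $(M\beta)_1\ge M_{12}\beta_2$, $(M\beta)_2\ge M_{12}\beta_1$ and $\beta_a(M\beta)_a\le\beta^TM\beta=O(\varepsilon_k)$. Hence $g_a/\varepsilon_k\to+\infty$ and $g_a\to0$. Moreover,

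$$Q(w_a)=-g_a-\beta^TM\beta\le-g_a,\qquad w_1^TDw_2=Q(w_1)+Q(w_2)+2M_{12}\to2M_{12}>0.\tag{4.3}$$

By the linear independence proved above, there are $w_a'=w_a+O(\varepsilon_k)$ annihilated by the gradients of the constraints $\mathcal A\setminus\{1\}$ of $\omega_k$. Choose $\tau_1,\tau_2$ with $\max|\tau_a|=1$ such that $\tau_1w_1'+\tau_2w_2'$ is also annihilated by $A^k_1$. This vector and its negative are feasible directions at $x_k$. The first- and second-order optimality conditions give

$$\tau_1g_1+\tau_2g_2=O(\varepsilon_k),\qquad Q(\tau_1w_1+\tau_2w_2)\ge-O(\varepsilon_k).$$

The first relation forces $\tau_1\tau_2\le0$ for large $k$. Then (4.3) gives $Q(\tau_1w_1+\tau_2w_2)\le-\min\{g_1,g_2\}$, which contradicts the second relation. ∎
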